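# A sharp trade-off between decay at infinity and growth with dimension of variation with respect to half-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The Gaussian on $\mathbb R^d$, $d$ odd, is known to have variation with respect to half-spaces at most $2d$. The cost of faster decay is determined here. For a fixed nonzero continuous function $f$ on an infinite-dimensional normed space, let $V_d(f)$ be the supremum of the variations of its restrictions to $d$-dimensional subspaces. For every prescribed bound on the growth of $V_d(f)$, the fastest possible decay of $f$ is found, up to a dilation. It is attained by radial functions on Hilbert space. In particular, decay faster than every Gaussian forces $\sum_d d^{-3/2}\sqrt{\log^+V_d(f)}=\infty$, and this condition is best possible. Decay like $\exp(-\|x\|^p)$, $p>2$, forces $\limsup V_d(f)^{1/d}\ge(\sin(\pi/p))^{-1/2}$, with equality for $\exp(-\|x\|^p)$ on Hilbert space.

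**Keywords:**

Variation with respect to half-spaces, plane waves, neural networks, Gaussian function, dependence on dimension, uncertainty principle, logarithmic integral.

## 1 Introduction

An estimate of the error of approximation by $n$ perceptrons is useful for large numbers $d$ of variables only when its constant grows slowly with $d$. In the Maurey-Jones-Barron theorem, the error is of order $1/\sqrt n$ and the constant is the *variation with respect to half-spaces* of the function being approximated [1, 2]. So it matters which functions keep this norm small as $d$ increases.

Kainen, Kůrková and Vogt [7] bounded variation by a Sobolev seminorm. They also proved that for odd $d$ the Gaussian has variation at most $2d$ on all of $\mathbb R^d$. Thus one well-localized profile can be built from plane waves at polynomial cost in arbitrarily high dimension. We ask whether a better localized function could take its place.

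Known lower bounds in high dimension concern particular functions. Eldan and Shamir [5] constructed oscillating radial functions, depending on $d$, which require exponentially many units. Lee et al. [9] gave radial functions, also depending on $d$, for which Barron's Fourier norm is exponentially large. Safran, Eldan and Shamir [14] showed that for the profile $\max(0,1-r)$ and suitable measures, the number of units cannot be polynomial in both $d$ and the reciprocal of the error.

Ongie et al. [13] expressed the analogue of variation for ReLU units through the Radon transform and estimated it for some radial bumps. Li and Wang [11] compared that norm sharply with Besov norms in fixed dimension. To our knowledge, the growth of variation forced by a given rate of decay has not been determined before.

In this paper we determine it. We fix a nonzero continuous function $f$ on an infinite-dimensional normed space and write $V_d(f)$ for the supremum of its variations on $d$-dimensional subspaces. For a radial function on Hilbert space, this is the variation on $\mathbb R^d$ of the function with the same profile, as in [7]. To each sequence $W=(W_d)$ we attach an explicit function $R_W$. We show that if $V_d(f)=O(W_d)$, then for all large $L$, $|f|$ exceeds $e^{-L}$ at some point of norm at least $cR_W(L)$. No symmetry, smoothness or sign condition is imposed. For every $W$, a radial function on Hilbert space attains this bound up to the constant $c$.

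The consequence for the Gaussian is abrupt. If $f$ decays faster than every Gaussian, however slightly, then for each $\varepsilon>0$
$$V_d(f)\ge\exp\big(d/(\log d)^{2+\varepsilon}\big)\quad\text{for infinitely many }d,$$
while $V_d(f)=O(\exp(d/\log^2d))$ is possible. For decay like $\exp(-\|x\|^p)$, $p>2$, the threshold is $(\sin(\pi/p))^{-d/2}$. For bounded support it is $(\log d)^{d/2}$.

These statements resemble the uncertainty principles of Hardy [6] and Morgan [12]. The tools are classical. Studying one profile in all dimensions goes back to Schoenberg [15], and spherical averages of plane waves are used, for example, in [3, 14]. The Poisson inequality and the outer functions used below are standard in the theory of the logarithmic integral [8, 10].

The paper is organized as follows. Section 2 defines $V_d$ and $R_W$. Section 3 bounds variation from both sides using spherical means. Section 4 proves the lower bound, and Section 5 constructs functions attaining it. Section 6 derives the three thresholds, and the last section examines the hypotheses.

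## 2 Variation with respect to half-spaces in increasing dimension

We write $|\cdot|$ for the Euclidean norm and $dv$ for the uniform probability measure on the sphere $S^{d-1}$. Fourier transforms on the line are $\hat k(\tau)=\int k(t)e^{i\tau t}dt$. The letter $C$ denotes absolute constants, which may change from line to line, and $\asymp$ means equality up to constant factors.

Let $\vartheta$ be the characteristic function of $[0,\infty)$, and put $\vartheta_{v,b}(x)=\vartheta(v\cdot x+b)$ for $v\in S^{d-1}$, $b\in\mathbb R$. The *variation with respect to half-spaces* $\|f\|_{H_d}\in[0,\infty]$ is the least $V$ such that $f$ is a uniform limit on $\mathbb R^d$ of finite sums $\sum c_j\vartheta_{v_j,b_j}$ with $\sum|c_j|\le V$. This is the norm $\|f\|_{H_d(\mathbb R^d),\sup}$ of [7]. It dominates the supremum norm, is lower semicontinuous under uniform convergence, and is invariant under invertible affine maps. We use the following result [7, Theorem 3.3].

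**Theorem 2.1** *Let $w$ be continuous and integrable on $S^{d-1}\times\mathbb R$, and let $f(x)=\iint w(v,b)\vartheta_{v,b}(x)\,dv\,db$. Then $\|f\|_{H_d}\le\iint|w|\,dv\,db$.*

The constant $1$ has variation at most $2$, since it lies within $1/n$ of the average of $\vartheta_{v,j}+\vartheta_{-v,-j}$ over $j=1,\dots,n$. The preimage of a half-space under an affine map is a half-space, the whole space, or empty. Hence for every affine $\Lambda:\mathbb R^d\to\mathbb R^D$,
$$\|f\circ\Lambda\|_{H_d}\le2\|f\|_{H_D}.\tag{2.1}$$

Throughout, $X$ is an infinite-dimensional real normed space. For continuous $f:X\to\mathbb R$, let
$$V_d(f)=\sup_{\dim E=d}\|f|_E\|_{H_d},\qquad \rho_f(L)=\sup\{\|x\|:|f(x)|>e^{-L}\},$$
where $E$ ranges over linear subspaces and $\sup\emptyset=0$. We call $\rho_f$ the *radius of decay*. For the Gaussian it is $\sqrt L$. By (2.1), $V_d(f)\le2V_D(f)$ for $d\le D$. In particular, if $V_d(f)$ is finite for large $d$, it is finite for all $d$.

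The dimension enters through the even functions
$$\beta_d(\tau)=\log\left|\frac{\Gamma(d/2)}{\Gamma((d+i\tau)/2)}\right|=\frac12\sum_{j\ge0}\log\Big(1+\frac{\tau^2}{(d+2j)^2}\Big),\qquad\eta_d=\beta_1-\beta_d.$$
Here $\beta_1(\tau)=\frac12\log\cosh(\pi\tau/2)=\pi|\tau|/4+O(1)$. The series shows that
$$\eta_{d+1}(\tau)\le\eta_{d+2}(\tau)\le\eta_d(\tau)+\tfrac12\log(1+\tau^2).\tag{2.2}$$

Call an even function $\zeta$ *admissible* if $\zeta(0)=0$ and both $\zeta$ and $\beta_1-\zeta$ are nondecreasing on $[0,\infty)$. Such a function is Lipschitz, and for $\tau\ge0$
$$0\le\zeta'(\tau)\le\min\Big(\frac\pi4,\frac{\pi^2\tau}8\Big)\ \text{ a.e.},\qquad 0\le\zeta(\tau)\le\min\Big(\frac{\pi\tau}4,\frac{\pi^2\tau^2}{16}\Big).\tag{2.3}$$
Termwise differentiation shows that every $\eta_d$ is admissible. For admissible $\zeta$, put
$$R_\zeta(L)=\exp\Big(\frac2\pi\int_0^L\frac{\zeta(\tau)}{\tau^2}\,d\tau\Big).$$

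A *budget* is a sequence $W=(W_d)_{d\ge1}$ of real numbers $W_d\ge1$, normalized by $W_1=1$. Define
$$\eta_W=\sup_d\,(\eta_d-\log W_d),\qquad R_W=R_{\eta_W}.$$
The function $\eta_W$ is admissible, because suprema and infima of nondecreasing functions are nondecreasing.

## 3 Bounds on variation in terms of spherical means

Let $v$ be uniformly distributed on $S^{d-1}$ and let $Y=-\log|v_1|$. By the beta integral, $Y$ has characteristic function
$$m_d(\tau)=\frac{\Gamma(d/2)\,\Gamma((1-i\tau)/2)}{\Gamma(1/2)\,\Gamma((d-i\tau)/2)},\qquad\text{so that}\quad|m_d|=e^{-\eta_d}.$$

**Proposition 3.1** *Let $f$ be continuous on $\mathbb R^d$ with $V=\|f\|_{H_d}<\infty$, and let $g(t)=\int_{S^{d-1}}f(e^tv)\,dv$. Then $g$ has bounded total variation, and for all real $\tau$*
$$\Big|\int e^{i\tau t}\,dg(t)\Big|\le\frac V2\,e^{-\eta_d(\tau)}.$$

**Proof.** The mean of $\vartheta_{v,b}$ over the sphere of radius $e^t$ is $\frac12P(Y+\log|b|\le t)$ if $b<0$. It is $1-\frac12P(Y+\log b<t)$ if $b>0$, and it is constant if $b=0$.

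So $g$ is a uniform limit of functions $g_n$ of total variation at most $V/2$ with $|\widehat{dg_n}|\le\frac V2e^{-\eta_d}$. Then $g$ has total variation at most $V/2$, and $dg_n\to dg$ as tempered distributions. Hence $|\int\widehat{dg}\,\varphi|\le\frac V2\int e^{-\eta_d}|\varphi|$ for all test functions $\varphi$. Since $\widehat{dg}$ and $\eta_d$ are continuous, the pointwise bound follows. □

We shall need a localized form of this estimate. Let
$$\chi(t)=\int_{-1}^1(1-|\xi|)e^{i\xi t}\,d\xi=\Big(\frac{\sin(t/2)}{t/2}\Big)^2,\qquad\int\chi=2\pi.$$

**Corollary 3.2** *Under the same hypotheses, $\big|\int g(t)\chi(t)e^{i\tau t}dt\big|\le CVe^{-\eta_{d+1}(\tau)}$ for all real $\tau$.*

**Proof.** For $|\tau|\le2$, use $|g|\le V$ and $\eta_{d+1}(\tau)\le\pi/2$. For $|\tau|>2$, the function
$$K(t)=\int_{-1}^1(1-|\xi|)\frac{e^{i(\tau+\xi)t}}{i(\tau+\xi)}\,d\xi$$
is a primitive of $\chi(t)e^{i\tau t}$ vanishing at $\pm\infty$. So the integral equals $-\int K\,dg$. By Proposition 3.1 and (2.3), its modulus is at most $\frac V2e^{\pi/4}e^{-\eta_d(\tau)}/(|\tau|-1)$. Now apply (2.2). □

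For radial functions, Proposition 3.1 has a partial converse.

**Proposition 3.3** *Let $k\in\mathcal L_1(\mathbb R)$ be real, and let $F(r)=\int_{\log r}^\infty k$, with $F(0)=\int k$. Suppose that $\hat k$ is continuously differentiable and*
$$|\hat k(\tau)|+|\hat k'(\tau)|\le B(1+|\tau|)^{-2}e^{-\eta_d(\tau)}.$$
*Then the function $F(|x|)$ on $\mathbb R^d$ has variation at most $CB$.*

**Proof.** We have $(\log m_d)'(0)=ic$, where $c$ is the mean of $Y$. The series for $(\log\Gamma)''$ gives $|(\log m_d)''|\le2\sum_j(2j+1)^{-2}$. Thus $Q(\tau)=\hat k(\tau)e^{ic\tau}/m_d(\tau)$ satisfies $|Q|+|Q'|\le CB/(1+|\tau|)$.

By Plancherel's theorem and the Cauchy-Schwarz inequality, $Q$ is the Fourier transform of a function of $\mathcal L_1$-norm at most $CB$. A translate $q$ of that function satisfies $\hat q\,m_d=\hat k$. It is real, since $\hat q(-\tau)=\overline{\hat q(\tau)}$.

So $k$ is the convolution of $q$ with the law of $Y$. For every $x\in\mathbb R^d$ this gives
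$$F(|x|)=\int q(t)\,P(|v\cdot x|<e^t)\,dt=\iint q(t)\big(\vartheta_{v,e^t}(x)-\vartheta_{v,-e^t}(x)\big)\,dv\,dt.$$
If $q$ is continuous with compact support, the substitutions $b=\pm e^t$ and Theorem 2.1 bound the variation of the right side by $2\|q\|_{\mathcal L_1}$. The general case follows by approximating $q$ in $\mathcal L_1$, which approximates the right side uniformly. □

## 4 A lower bound on the radius of decay

To treat general normed spaces we use Dvoretzky's theorem [4]: for every $D$ there is a linear map $J:\mathbb R^D\to X$ with $|y|\le\|Jy\|\le2|y|$. In Hilbert space any isometry will do.

**Theorem 4.1** *Let $W$ be a budget, and let $f:X\to\mathbb R$ be continuous and not identically zero, with $V_d(f)=O(W_d)$. Then there is $c>0$ such that*
$$\rho_f(L)\ge c\,R_W(L)\quad\text{for all sufficiently large }L.$$

**Proof.** Choose $M\ge1$ with $V_d(f)\le MW_d$ for all $d$. Then $|f|\le M$. After changing the sign of $f$ if necessary, there are $x_0\in X$ and $\delta,r_0>0$ such that $f(x)\ge\delta$ for $\|x-x_0\|\le2r_0$.

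Let $L\ge1$ satisfy $e^{-L}<\delta$. We may assume that $\rho_f(L)$ is finite. Take any $\rho>\rho_f(L)$ and put $T=\log(2\rho)$. The ball just chosen lies in the ball of radius $\rho$ about the origin, so $\|x_0\|\le\rho$ and $\log r_0<T$.

Fix $D$, take $J$ as above, and let
$$g(t)=\int_{S^{D-1}}f(x_0+e^tJv)\,dv.$$
Then
$$g(t)\ge\delta\ \text{ for }t\le\log r_0,\qquad|g(t)|\le e^{-L}\ \text{ for }t\ge T.\tag{4.1}$$

Let $2\le d\le D$, and let $E\subset\mathbb R^D$ be a subspace of dimension $d-1$. The set $x_0+JE$ lies in a $d$-dimensional subspace of $X$. By (2.1), the function $f(x_0+Jy)$ of $y\in E$ therefore has variation at most $2MW_d$. The uniform measure on $S^{D-1}$ is the rotation-invariant average over $E$ of the uniform measures on $S^{D-1}\cap E$. Averaging Corollary 3.2 over $E$, we get
$$\Big|\int g(t)\chi(t)e^{i\tau t}dt\Big|\le CMW_d\,e^{-\eta_d(\tau)}.\tag{4.2}$$
This also holds for $d=1$, because $\eta_1=0$ and $|g|\le M$.

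For $\operatorname{Re}s\ge0$ and real $\tau$, define
$$\Phi(s)=\int_{-\infty}^Tg(t)\chi(t)e^{st}dt,\qquad\kappa(\tau)=\min\Big(L,\ \max_{d\le D}\big(\eta_d(\tau)-\log W_d\big)\Big).$$
By (4.1) and (4.2), $|\Phi(i\tau)|\le CMe^{-\kappa(\tau)}$. The function $e^{-Ts}\Phi(s)$ is bounded and continuous on the closed half-plane and holomorphic inside it. So the logarithm of its modulus is at most the Poisson integral of its boundary values:
$$\log|\Phi(1+iy)|\le T+\log(CM)-\frac1\pi\int_{\mathbb R}\frac{\kappa(\tau)\,d\tau}{1+(\tau-y)^2}.\tag{4.3}$$
The last integral is smallest at $y=0$. Indeed, the sublevel sets of $\kappa$ are intervals centered at $0$, and the Poisson measure of such an interval is largest at $y=0$.

We next bound $\sup_y|\Phi(1+iy)|$ from below. Fix a nonzero smooth $\psi\ge0$ with compact support in $(-\infty,\log r_0)$, and write $\psi(t)=\int\tilde\psi(y)e^{iyt}dy$. By (4.1),
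$$\int\Phi(1+iy)\tilde\psi(y)\,dy=\int g(t)\chi(t)e^t\psi(t)\,dt\ge\delta\int\chi(t)e^t\psi(t)\,dt>0.$$
Since $\tilde\psi$ is integrable, $\sup_y|\Phi(1+iy)|$ is at least a positive number independent of $L$, $\rho$ and $D$.

Thus (4.3) gives
$$T\ge\frac2\pi\int_0^\infty\frac{\kappa(\tau)}{1+\tau^2}\,d\tau-C_f,$$
with $C_f$ independent of $L$, $\rho$ and $D$. As $D\to\infty$, $\kappa$ increases to $\min(L,\eta_W)$, which equals $\eta_W$ on $[0,L]$ by (2.3). Also by (2.3),
$$\int_0^\infty\eta_W(\tau)\Big(\frac1{\tau^2}-\frac1{1+\tau^2}\Big)d\tau\le C.$$
Hence $\log(2\rho)\ge\log R_W(L)-C_f-C$. Letting $\rho$ decrease to $\rho_f(L)$ completes the proof. □

## 5 Radial functions attaining the lower bound

To apply Proposition 3.3 in all dimensions at once, we need a kernel whose Fourier transform has prescribed size and whose right tail is as small as possible.

**Lemma 5.1** *For every admissible $\zeta$ there is a bounded real $k\in\mathcal L_1(\mathbb R)$ with $\int k\ne0$ such that*
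$$|\hat k(\tau)|+|\hat k'(\tau)|\le C(1+|\tau|)^{-3}e^{-\zeta(\tau)}\qquad(\tau\in\mathbb R),\tag{5.1}$$
$$|k(t)|\le\big(CR_\zeta(L)\big)^Le^{-Lt}\qquad(t\in\mathbb R,\ L\ge1).\tag{5.2}$$

**Proof.** For $s=\sigma+iy$ with $\sigma>0$, let
$$\Psi(s)=\exp\Big(\frac2\pi\int_0^\infty\Big(\frac sa-\arctan\frac sa\Big)\zeta'(a)\,da\Big).$$
By (2.3) the integral converges locally uniformly, so $\Psi$ is holomorphic. From $\arctan(s/a)=\frac\pi2-\frac12\int_{-a}^a(s-i\tau)^{-1}d\tau$ we obtain
$$\log|\Psi(s)|=\int_0^\infty\Big(\frac{2\sigma}{\pi a}-1+\frac1\pi\int_{-a}^a\frac{\sigma\,d\tau}{\sigma^2+(y-\tau)^2}\Big)\zeta'(a)\,da.\tag{5.3}$$
The bracket is largest at $y=0$, where it is nonnegative. Hence $|\Psi(\sigma+iy)|\le\Psi(\sigma)$.

Integration by parts and (2.3) give
$$\log\Psi(\sigma)=\frac2\pi\int_0^\infty\frac{\sigma^3\zeta(a)}{a^2(a^2+\sigma^2)}\,da\le\sigma\log R_\zeta(\sigma)+\frac\sigma4.$$
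In particular $\Psi(1)\le C$. For $L\ge1$, (2.3) also gives $R_\zeta(L+1)\le\sqrt2R_\zeta(L)$ and $R_\zeta(L)\le e^L$. Therefore
$$\Psi(1+L)\le\big(CR_\zeta(L)\big)^L.\tag{5.4}$$

Now take $\sigma=1$ and $y\ge0$ in (5.3). The range $a>y$ contributes at most $\log\Psi(1)$. For $a<y$, the inner integral is at most $2/(1+y-a)$. By (2.3), the three terms of the bracket thus contribute at most $\frac12\log(1+y)+C$, $-\zeta(y)$ and $\frac12\log(1+y)$, respectively. By symmetry, for all real $y$,
$$|\Psi(1+iy)|\le C(1+|y|)e^{-\zeta(y)}.\tag{5.5}$$
On the same line, $|a^2+s^2|=|s+ia||s-ia|\ge\sqrt{1+a^2}$, so
$$\Big|\frac{\Psi'(s)}{\Psi(s)}\Big|=\frac2\pi\Big|\int_0^\infty\frac{s^2\zeta'(a)}{a(a^2+s^2)}\,da\Big|\le C|s|^2.\tag{5.6}$$

Put $N(s)=\Psi(1+s)(1+s)^{-6}$ for $\operatorname{Re}s>-1$, and define
$$k(t)=\frac1{2\pi}\int_{\mathbb R}N(\sigma+iy)e^{-(\sigma+iy)t}\,dy.$$
By Cauchy's theorem this does not depend on $\sigma>-1$. It is real because $N(\bar s)=\overline{N(s)}$. Taking $\sigma=\pm\frac12$ shows that $k(t)=O(e^{-|t|/2})$. Taking $\sigma=0$ shows that $\hat k(\tau)=N(i\tau)$. So $\int k=\Psi(1)\ne0$, and (5.1) follows from (5.5) and (5.6). Taking $\sigma=L$ and using (5.4) gives (5.2). □

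**Theorem 5.2** *Let $X$ be a Hilbert space and $W$ a budget. There is a nonzero continuous radial function $f$ on $X$, belonging to the Schwartz class on every finite-dimensional subspace, such that*
$$V_d(f)\le CW_d\quad(d\ge1),\qquad\rho_f(L)\le CR_W(L)\quad(L\ge1).$$

**Proof.** Take $k$ from Lemma 5.1 with $\zeta=\eta_W$, and let $F(r)=\int_{\log r}^\infty k$. Since $F(0)\ne0$, we can choose $h>0$ with $F(h)\ne0$. Set
$$f(x)=F\big(\sqrt{\|x\|^2+h^2}\big).$$

By (2.2), $e^{-\eta_W}\le W_de^{-\eta_d}\le W_d(1+|\tau|)e^{-\eta_{d+1}}$. So (5.1) and Proposition 3.3 show that $F(|y|)$ has variation at most $CW_d$ on $\mathbb R^{d+1}$. Restricting to the hyperplane $y_{d+1}=h$ and using (2.1), we get $V_d(f)\le CW_d$.

By (5.2), $|F(r)|\le(CR_W(L)/r)^L$. This is at most $e^{-L}$ once $r\ge eCR_W(L)$, which bounds $\rho_f$.

For odd $d$ we have $e^{-\eta_d(\tau)}=O(|\tau|^{-(d-1)/2})$. Hence $\hat k$ decays faster than every power, and all derivatives of $k$ are bounded. As $t\to\infty$, $k$ decays faster than every exponential. By the Landau-Kolmogorov inequality on half-lines, so do its derivatives. Thus $F$ is smooth on $[h,\infty)$ with rapidly decreasing derivatives, and the restrictions of $f$ are Schwartz functions. □

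Theorems 4.1 and 5.2 show that, up to a constant factor, $R_W$ is the least radius of decay compatible with the budget $W$.

## 6 Variation with respect to half-spaces beyond the Gaussian

We say that $f$ *decays faster than every Gaussian* if for each $a>0$, $|f(x)|=O(e^{-a\|x\|^2})$ as $\|x\|\to\infty$. Equivalently, $\rho_f(L)=o(\sqrt L)$.

**Theorem 6.1** *(i) If a nonzero continuous function $f$ on $X$ decays faster than every Gaussian, then*
$$\sum_{d\ge1}\frac{\sqrt{\log^+V_d(f)}}{d^{3/2}}=\infty.$$

*(ii) Let $X$ be a Hilbert space, and let $W$ be a nondecreasing budget with $\sum d^{-3/2}\sqrt{\log W_d}=\infty$. Then some nonzero radial $f$ decays faster than every Gaussian and satisfies $V_d(f)=O(W_d)$. It can be chosen nonnegative, nonincreasing in $\|x\|$, and Schwartz on every finite-dimensional subspace.*

**Proof.** For a nondecreasing budget $W$, let $\Delta=\beta_1-\eta_W=\inf_d(\log W_d+\beta_d)$. For $L\ge1$,
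$$R_W(L)\asymp\sqrt L\,\exp\Big(-\frac2\pi\int_0^L\frac{\Delta(\tau)}{\tau^2}\,d\tau\Big).\tag{6.1}$$
We claim that $\int_0^\infty\Delta(\tau)\tau^{-2}d\tau$ converges if and only if $\sum d^{-3/2}\sqrt{\log W_d}$ does.

If $W\equiv1$, both vanish. Otherwise the numbers $\tau_j=(2^j\log W_{2^j})^{1/2}$, $j\ge0$, are nondecreasing, start at $0$, and tend to infinity. Since $W$ is monotone, the series converges if and only if $\sum2^{-j}\tau_j$ does. The series defining $\beta_d$ gives $\beta_d(\tau)\le\tau^2/d$ for all $\tau$, and $\beta_d(\tau)\ge\tau^2/(8d)$ for $|\tau|\le d$.

On $[\tau_j,\tau_{j+1}]$, the choice $d=2^j$ gives $\Delta(\tau)\le2^{1-j}\tau^2$. So the integral is at most $\sum2^{1-j}\tau_{j+1}$.

Conversely, let $0<\tau\le\min(\tau_j,2^j)$. For $d\ge2^j$ we have $\log W_d\ge2^{-j}\tau^2$. For $d\le2^j$ we have $\beta_d(\tau)\ge\beta_{2^j}(\tau)\ge2^{-j-3}\tau^2$. Thus $\Delta(\tau)/\tau^2\ge2^{-j-3}$. Using the least such $j$, we see that $\Delta(\tau)/\tau^2$ is at least the sum of $2^{-j-4}$ over all $j$ with $\tau\le\min(\tau_j,2^j)$. So the integral is at least $\frac1{16}\sum\min(2^{-j}\tau_j,1)$. This proves the claim.

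Suppose that the series in (i) converges. Then $W_d=\max_{j\le d}V_j(f)/V_1(f)$ is a nondecreasing budget. Since $W_d\le2V_d(f)/V_1(f)$, its series converges too. By (6.1), $R_W(L)\asymp\sqrt L$, and Theorem 4.1 contradicts $\rho_f(L)=o(\sqrt L)$.

In (ii), (6.1) gives $R_W(L)=o(\sqrt L)$, so Theorem 5.2 supplies everything except the sign and monotonicity. To obtain these, apply Lemma 5.1 to the admissible function $\zeta=(\eta_W+\beta_1)/2$. It satisfies $R_\zeta=(R_WR_{\beta_1})^{1/2}=o(\sqrt L)$. Averaging the Lipschitz bounds
$$\eta_W(\tau)\le\eta_W(u)+\tfrac\pi4|\tau-u|,\qquad\eta_W(\tau)\le\eta_W(\tau-u)+\tfrac\pi4|u|$$
gives $\eta_W(\tau)\le\zeta(u)+\zeta(\tau-u)+C$.

The Fourier transform of $k^2$ is $\hat k*\hat k/(2\pi)$, and its derivative is $\hat k'*\hat k/(2\pi)$. The convolution of $(1+|\tau|)^{-3}$ with itself is at most $C(1+|\tau|)^{-3}$. Hence $k^2$ satisfies (5.1) with $\eta_W$ in place of $\zeta$. Since $k$ is bounded, $k^2$ also satisfies (5.2) with $R_\zeta$. Now repeat the proof of Theorem 5.2 with the nonnegative kernel $k^2$. □

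The series converges for $\log W_d=d/(\log d)^{2+\varepsilon}$ and diverges for $\log W_d=d/\log^2d$. This gives the statement in the introduction.

For larger budgets we replace $\eta_d$ by an integral. For $z,\tau>0$, let
$$I(z,\tau)=\frac14\int_0^z\log\Big(1+\frac{\tau^2}{u^2}\Big)du=\frac z4\log\Big(1+\frac{\tau^2}{z^2}\Big)+\frac\tau2\arctan\frac z\tau.$$
The integrand decreases in $u$, so $\beta_d(\tau)$ differs from $\frac14\int_d^\infty\log(1+\tau^2/u^2)\,du$ by at most $\frac12\log(1+\tau^2)$. Hence, uniformly in $d$,
$$|\eta_d(\tau)-I(d,\tau)|\le C\log(2+\tau).\tag{6.2}$$
If $0<\theta<\pi/2$ and $A=(\sin\theta)^{-1/2}$, differentiation in $z$ shows that
$$\max_{z>0}\big(I(z,\tau)-z\log A\big)=\theta\tau/2,\quad\text{attained at }z=\tau\tan\theta.\tag{6.3}$$

**Theorem 6.2** *Let $p>2$ and $A_p=(\sin(\pi/p))^{-1/2}$. If $f$ is a nonzero continuous function on $X$ with $|f(x)|=O(e^{-a\|x\|^p})$ for some $a>0$, then $\limsup_dV_d(f)^{1/d}\ge A_p$. Moreover,*
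$$\lim_{d\to\infty}\big\|\exp(-|x|^p)\big\|_{H_d}^{1/d}=A_p.$$

**Proof.** As $q$ increases from $2$, $A_q$ increases continuously from $1$. So if the first assertion fails, then $V_d(f)=O(W_d)$ with $W_d=A_q^{d-1}$ for some $2<q<p$. Rounding the maximizer in (6.3) up to an integer loses at most $\log A_q$. By (6.2), $\eta_W(\tau)=\pi\tau/(2q)+O(\log(2+\tau))$, and so $R_W(L)\asymp L^{1/q}$. Since $\rho_f(L)=O(L^{1/p})$, this contradicts Theorem 4.1.

The profile $e^{-r^p}$ has kernel $k(t)=pe^{pt}\exp(-e^{pt})$, with $\hat k(\tau)=\Gamma(1+i\tau/p)$. Put $\theta=\pi/p$. Then $|\hat k(\tau)|^2=\theta\tau/\sinh(\theta\tau)\ge e^{-\theta|\tau|}$. Apply Proposition 3.1 at $\tau=d\cot\theta$. By (6.2) and (6.3), the variation is at least $A_p^d(2+d\cot\theta)^{-C}$.

For the upper bound, $|\hat k|+|\hat k'|$ is at most $e^{-\theta|\tau|/2}$ times a polynomial in $|\tau|$. For every $q>p$, (6.2) and (6.3) give
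$$e^{\eta_d(\tau)}\le A_q^d\,e^{\pi|\tau|/(2q)}(2+|\tau|)^C.$$
By Proposition 3.3 the variation is $O(A_q^d)$. Let $q$ decrease to $p$. □

For example, $\exp(-|x|^4)$ has variation $2^{d/4+o(d)}$.

**Theorem 6.3** *Let $a>0$. If $a\le1/2$, no nonzero continuous function $f$ on $X$ with bounded support satisfies $V_d(f)=O((\log d)^{ad})$. If $a>1/2$ and $X$ is a Hilbert space, some radial function of this kind does.*

**Proof.** Let $W_1=W_2=1$ and $W_d=(\log d)^{ad}$ for $d\ge3$. We show that $\eta_W(\tau)\asymp\tau/(\log\tau)^{2a}$ for large $\tau$.

For the lower estimate, take $d=\lfloor\tau/(e(\log\tau)^{2a})\rfloor$. Then $I(d,\tau)\ge\frac d2\log(\tau/d)\ge\frac d2+\log W_d$, and (6.2) applies.

For the upper estimate, the dimensions $d\le\sqrt\tau$ contribute $O(\sqrt\tau\log\tau)$. For $d>\sqrt\tau$ we have $W_d\ge A^d$ with $A=(\frac12\log\tau)^a$. By (6.2) and (6.3), these dimensions contribute at most $\frac\tau2\arcsin(A^{-2})+O(\log\tau)$.

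Thus $R_W$ is bounded exactly when $a>1/2$. A function has bounded support exactly when $\rho_f$ is bounded, so Theorems 4.1 and 5.2 finish the proof. □

## 7 Discussion

The bound $2d$ of [7] can be improved at no cost in decay. By Theorem 5.2 with $W\equiv1$, some nonzero radial function with Gaussian decay has variation bounded independently of $d$. On the other hand, raising the budget from a constant to $d^{100}$, or to $\exp(d^{0.99})$, changes the best radius of decay by only a constant factor.

The lower bound requires one function for all dimensions. For odd $d$ and $n=(d+3)/2$, the compactly supported profile $(1-r^2)_+^n$ has $\hat k(\tau)=\prod_{j\le n}(1+i\tau/(2j))^{-1}$. Proposition 3.3 bounds its variation on $\mathbb R^d$ by a polynomial in $d$. A similar example for ReLU units appears in [13].

The words "for infinitely many $d$" in the introduction cannot be replaced by "for all large $d$". A nondecreasing budget can repeatedly jump to $e^d$ and then stay constant for as long as we please. Its series diverges, so Theorem 6.1(ii) applies to it.

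Our lower bounds concern variation, that is, the total size of the output weights needed for arbitrarily accurate uniform approximation. They do not bound the number of perceptrons needed at a fixed accuracy. We also do not know whether the function in Theorem 5.2 can be chosen nonnegative for every budget.
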